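# Estimating the Entropy Rate of a Mixing Variable Length Markov Chain from Fewer Observations than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike trains are often modeled as variable length Markov chains. A chain with $S$ contexts over $q$ letters has $m=Sq$ transition probabilities, and existing guarantees for estimating its entropy rate with an unknown context tree require a record longer than $m$. We prove that a record of length $O(m/\log m)$ gives any fixed accuracy, provided the depth and mixing time are at most $m^\gamma$ for a fixed $\gamma<1/2$. The estimator runs in polynomial time and is told neither the tree nor $S$. It combines match length neighbors with signed weights so that, in expectation, it has the coverage of a record longer by a logarithmic factor. When the tree is known, any fixed $\gamma<1$ is allowed.

Conversely, suppose $q\le S^{1/6}$ and fix $\beta>0$. No estimator is uniformly consistent at length $m/(\log m)^{1+\beta}$, even if the tree is known and the depth and mixing time are $O(\log m)$. If also $q\ge(\log m)^\beta$, none is uniformly consistent at length $O(m/\log m)$.

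## 1 Introduction

Measuring the information in a spike train requires an estimate of its entropy rate. For a stationary sequence $\{W_t\}$ of binned spike counts this is, in natural logarithms,

$$H':=-\mathbb E\log \mathbb P(W_0\mid W_{-1},W_{-2},\ldots). \tag{1}$$

The direct method [15] approaches $H'$ through the entropies of short words. Vu, Yu and Kass [19] examined the bias caused by words missing from the sample and analyzed a coverage adjustment for it. Their theorems concern independent words. Their neuronal examples, however, are variable length Markov chains (VLMCs), one of which looks 232 time bins into the past. In such a chain the next letter depends on a suffix of the past, called the context, whose length varies from one past to another.

We ask how long a record is needed to estimate the entropy rate of a VLMC. The missing objects are now contexts, and they are harder to adjust for than words. Two words can be compared directly, whereas without the tree we cannot tell whether two pasts share a context. Even the number of contexts seen exactly once, on which a Good-Turing adjustment would rest, is unobservable.

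Nevertheless, for chains with $m$ transition probabilities whose depth and mixing time are at most $m^\gamma$, $\gamma<1/2$, we show that $O(m/\log m)$ observations give any fixed accuracy. For a binary spike train, all but a vanishing fraction of the contexts may then be absent from the record. We also show that the exponent of the logarithm cannot be improved.

Section 2 reviews earlier work. Section 3 derives the estimator and states the rates, and Section 4 applies them to particular models. Proofs are in Appendix A.

## 2 Background

Let $\mathcal A$ be an alphabet of $q\ge2$ letters. A *context tree* is a finite set of strings such that every infinite past ends in exactly one of them. Its *depth* $D$ is the length of its longest string. Write $c(t)$ for the context in which $(\ldots,W_{t-2},W_{t-1})$ ends. A stationary process is a VLMC [2, 14] if

$$\mathbb P(W_t=y\mid W_{t-1},W_{t-2},\ldots)=p(y\mid c(t)). \tag{2}$$

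The last $D$ letters then form a Markov chain on the words of positive probability. Its *mixing time* is the number of steps needed to come within total variation $1/4$ of stationarity from every state. Let $\mathcal P(S,q,\tau)$ be the class of stationary VLMCs with at most $S$ contexts whose depth and mixing time are both at most $\tau$. Put $m:=Sq$.

The case $S=1$ is independent sampling. Paninski [13] showed that $o(q)$ observations suffice there, and Valiant and Valiant [18] identified the threshold $q/\log q$. Wu and Yang [21] and Jiao *et al.* [7] found the minimax rate by polynomial approximation.

The closest result for dependent data is due to Han *et al.* [6]. They obtained the threshold $q^2/\log q$ for reversible first order chains with relaxation time $o(q/\log^3q)$, and noted that no matching upper bound was known for slower chains. Their estimator collects the letters following each state and applies an estimator for independent data to each collection. Thus the contexts are known and typically visited many times. The saving comes from the large alphabet, and it is unavailable for binary data.

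For an unknown tree, the established methods use context tree weighting [4, 8, 20], block sorting [3] or match lengths [9]. The available guarantees are asymptotic for a fixed process or require more observations than parameters. For code lengths this requirement is real, since the redundancy of Markov chains is not negligible with fewer observations [17]. We know of no earlier guarantee with $o(m)$ observations for an unknown tree, or for a bounded alphabet.

## 3 Theory

Section 3.1 reduces the problem to finding a second visit to the current context. Section 3.2 shows how to enlarge the coverage of that search. Section 3.3 defines the estimator, and Section 3.4 gives its rates.

### 3.1 The Unobserved Context Problem

For $0<p\le1$,

$$\log\frac1p=\int_0^1\rho(p,s)\,\frac{ds}{s},\qquad \rho(p,s):=\frac{s(1-p)}{p+s(1-p)}. \tag{3}$$

Suppose the letter $y$ has just followed context $c$. Scan further visits to $c$, flagging each with probability $s$, and stop at the first that is flagged or shows $y$. The letter at which we stop differs from $y$ with probability $\rho(p(y\mid c),s)$. So a single *partner* visit, at a random level $s$, carries enough information to estimate (1). This is a form of the waiting time estimator in [11].

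Without the tree, the natural place to look for a partner is among times whose pasts have a long match with the current one. There are three obstacles.

1. In a short record, even the best match usually has a different context.
2. The letter after the best match is biased, because it influences whether a better match occurs later. The longest run of zeros, for example, is followed by a spike.
3. A context may occur in rare, long bursts. It can then have appreciable probability and still be absent from an independent record much longer than ours.

We treat the first with signed weights. For the second, we let one block of data set a threshold and take the *first* sufficiently good match in another. For the third, we also search within the burst.

### 3.2 Coverage Adjusted Neighbors

Rank $B$ independent blocks by how well they match a given past, breaking ties at random. The chance that a new block beats the $j$th best is distributed as the $j$th smallest of $B$ uniform variables. Its density is

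$$b_j(v):=B\binom{B-1}{j-1}v^{j-1}(1-v)^{B-j},$$

and its mean is at least $1/(B+1)$. A signed mixture can have a much smaller mean while remaining a probability density.

**Proposition 1.** *Let $L$ be a sufficiently large integer, $J:=2L+2$ and $B\ge10^L$. There are explicit real weights $g_2,\ldots,g_J$ such that $\phi:=\sum_jg_jb_j$ is a probability density on $[0,1]$ and*

$$\mu:=\int_0^1v\,\phi(v)\,dv\le\frac5{BL},\qquad \sum_j|g_j|\le9^L. \tag{4}$$

In expectation, the mixture acts like a nearest neighbor among order $BL$ blocks. We can afford $L$ of order $\log n$. This exchange of variance for coverage goes back to Good and Toulmin [5], and its logarithmic limit appears in [7, 12, 21]. Signed nearest neighbor weights are used in [1] to cancel terms in a smooth bias expansion. Here there is no smoothness, and we rely instead on the positivity of $\phi$.

### 3.3 The Entropy Rate Estimator

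The estimator uses $W_1,\ldots,W_n$, the alphabet size $q$, an exponent $\gamma\in(0,1/2)$ and a tolerance $\delta\in[1/n,1/2]$. Set

$$\alpha:=\frac{1-2\gamma}4,\quad \ell:=\lceil n^{1/2-\alpha}\rceil,\quad B:=\Big\lfloor\frac n{6\ell}\Big\rfloor,\quad L:=\Big\lfloor\frac\alpha5\log n\Big\rfloor,\quad \Gamma:=\log\frac q\delta .$$

For $s\in[\delta/q,1]$ put

$$\nu_s:=\min(q,1/s),\qquad \epsilon_s:=\frac{\delta}{\sqrt{q\nu_s}}\le s.$$

Cut $2B$ consecutive segments of length $3\ell$ from the record, and discard the first $\ell$ letters of each. What remains of a segment is a *block*, and its last $\ell$ positions are its *times*. The first $B$ blocks are query blocks and the others are reference blocks. For two times, let $M(t,t')$ be the length of the longest common suffix of their pasts, capped at $\ell$. If $D\le\ell$, then

$$c(t')=c(t)\iff M(t,t')\ge|c(t)|. \tag{5}$$

For each query block, carry out the following steps with fresh randomization.

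1. Draw $s$ from the density $1/(\Gamma s)$ on $[\delta/q,1]$. Draw a uniform time $t$ in the query block and put $y:=W_t$.
2. Flag every time of the query block and of the reference blocks independently with probability $s$. Call $t'$ *eligible* if it is flagged or $W_{t'}=y$.
3. Make each time of the query block a *center* independently with probability $\epsilon_s$. Attach each time to the center, at or before it, with which it has the longest match. Ties go to the latest center. Times before the first center are unattached.
4. Draw independent uniform $\xi_i\in(0,1)$, and give reference block $i$ the score
$$\sigma_i:=\xi_i+\max\{M(t,t'):t'\text{ eligible in block }i\},$$
where an empty maximum is $-1$. Order the scores as $\sigma_{(1)}>\sigma_{(2)}>\cdots$.
5. For each $j=2,\ldots,J$, put $r:=\sigma_{(j)}$ and seek a partner.
   - (a) Take the first eligible $t'>t$ in the query block that is attached to the same center as $t$ and has $M(t,t')>r$.
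   - (b) If there is none, take the least $i$ with $\sigma_i>r$, and the first eligible $t'$ in reference block $i$ with $M(t,t')+\xi_i>r$.

   Let $Z_j=1$ if a partner is found and its letter differs from $y$. Otherwise let $Z_j=0$.

With $\bar Z_j$ the average of $Z_j$ over the query blocks, the estimator is

$$\tilde H:=\Gamma\sum_{j=2}^Jg_j\bar Z_j. \tag{6}$$

The random centers are borrowed from online facility location [10].

If the tree is known there is a simpler version, $\tilde H_0$. Eligibility now also requires $c(t')=c(t)$, and all match lengths are replaced by $0$. Step 3 is omitted, and step 5(a) takes the first eligible $t'>t$ in the query block with no further condition. For this version we allow $\gamma\in(0,1)$ and use $\alpha:=(1-\gamma)/3$ and $\ell:=\lceil n^{1-2\alpha}\rceil$.

### 3.4 Convergence Rates

The rates are expressed through

$$\eta:=\frac{m}{n\log n}.$$

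We also measure the tendency of contexts to recur quickly by

$$K:=\sum_c\sum_{j=1}^{\ell}\mathbb P\big(c(j)=c\mid c(0)=c\big).$$

Here and below, sums omit contexts and context-letter pairs of probability zero.

**Theorem 1 (unknown tree).** *Fix $0<\gamma<1/2$. There is a constant $C=C(\gamma)$ with the following property. If $n\ge C$, $\tau\le n^\gamma$, $m\le n^2$ and $1/n\le\delta\le1/2$, then every process in $\mathcal P(S,q,\tau)$ satisfies*

$$\mathbb E|\tilde H-H'|\le C\Big\{\Big(\delta+\frac\eta\delta\Big)\log\frac1\delta+n^{-\alpha/2}\Big\} \tag{7}$$

*and*

$$\mathbb E|\tilde H-H'|\le C\Big\{\delta+\eta\log\frac1\delta+\frac{K\log(q/\delta)}{n\log n}+n^{-\alpha/2}\Big\}. \tag{8}$$

No lower bound on the transition or stationary probabilities is assumed. For a fixed accuracy $\varepsilon\le1/2$, choose $\delta$ to be a small multiple of $\varepsilon/\log(1/\varepsilon)$. For large $m$, (7) then gives that accuracy at a length of order

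$$\frac{\log^2(1/\varepsilon)}{\varepsilon^2}\cdot\frac m{\log m}.$$

This choice of $\delta$ does not involve $S$.

**Theorem 2 (known tree).** *Fix $0<\gamma<1$. Under the remaining conditions of Theorem 1,*

$$\mathbb E|\tilde H_0-H'|\le C\Big\{\delta+\eta\log\frac1\delta+n^{-\alpha/2}\Big\}. \tag{9}$$

**Theorem 3 (lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $m\ge C_0$, $q\le S^{1/6}$, $\tau\ge C_0\log m$ and $m/\log^2m\le n\le m$. Then every estimator $\hat H$ satisfies*

$$\sup_{\mathcal P(S,q,\tau)}\mathbb E|\hat H-H'|\ge\frac{c_0}{\omega}\log(1+\omega\eta),\qquad \omega:=1+\frac{\log\log m}{\log q}. \tag{10}$$

*The bound holds already for the processes on one fixed, known tree.*

**Corollary.** *Fix $\gamma<1/2$ and $\beta>0$, and let $m\to\infty$ with $C_0\log m\le\tau\le m^\gamma$. The minimax mean absolute error over $\mathcal P(S,q,\tau)$*

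1. *tends to zero if $n\log m/m\to\infty$;*
2. *is bounded away from zero if $q\le S^{1/6}$ and $n\le m/(\log m)^{1+\beta}$;*
3. *is bounded away from zero if $(\log m)^\beta\le q\le S^{1/6}$ and $n=O(m/\log m)$.*

*Proof.* For the first claim use (7) with an exponent strictly between $\gamma$ and $1/2$, and with $\delta=\max(\sqrt\eta,1/n)$. The minimax error is nonincreasing in $n$, so for the other claims we may enlarge $n$ into the range of Theorem 3. In the second we may take $\beta\le1$ and $\eta\asymp(\log m)^\beta$, while $\omega=O(\log\log m)$. In the third, $\omega$ is bounded and $\eta$ is bounded below. ∎

## 4 Examples

**Standard Models.** For $S=1$, Theorem 1 recovers the sufficiency of $n\gg q/\log q$ for independent data.

For first order chains, $S=q$ and the tree is known. Theorem 2 gives consistency when $n\gg q^2/\log q$, without reversibility, for mixing times up to $q^{2-\beta}$ with any fixed $\beta>0$. For reversible chains the mixing time may be replaced by the relaxation time, as noted after (11). Together with the lower bound of [6], this settles the slowly mixing case left open there, for relaxation times up to $q^{2-\beta}$.

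For binary chains of order $k$ with mixing time at most $2^{(1-\beta)k}$, Theorem 2 gives consistency when $n\gg2^k/k$.

**Neuronal Models.** For spike counts $q$ is fixed. Bound (7) covers refractory periods, which make some transitions deterministic, as well as bursts.

Bound (8) is sharper when transitions are noisy. Suppose all transition probabilities are at most a fixed $p_*<1$, and $\tau\log n=S^{o(1)}$. Put $j_0:=\tau\lceil\log_2n\rceil$. The summand defining $K$ is at most $p_*^j+p_*^{|c|}$ for every $j$, and at most $\mathbb P(c(0)=c)+1/n$ for $j>j_0$. At most $\sqrt S$ contexts have length at most $\frac12\log_qS$. Hence $K=O(S+\ell)$. For $1/n\le\eta\le1/2$, the choice $\delta=\eta$ then gives error $O(\eta\log(1/\eta)+n^{-\alpha/2})$ without knowledge of the tree.

**Practical Considerations.** Each query needs only match lengths, a sort and $J$ scans, so (6) can be computed in polynomial time. The constants were chosen for the proofs and are not tuned for realistic record lengths. We have not run simulations.

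## 5 Conclusions

Coverage can be adjusted for even when the units being covered cannot be identified. Under our depth and mixing conditions, the logarithmic saving known for independent words extends to VLMCs with an unknown tree.

Three gaps remain. For bounded alphabets, the Corollary locates the threshold only to within a factor $(\log m)^{o(1)}$. Next, the lower bound is of order $\eta$ when $\eta\le1/\omega$ in the range of Theorem 3. It is matched up to a factor $\log(1/\eta)$ for a known tree, but the general upper bound for an unknown tree is of order $\sqrt\eta\log(1/\eta)$. Finally, we do not know whether $\gamma<1/2$ is needed for an unknown tree. That restriction enters only through the variance bound.

## A Proofs

We begin with the weights, then treat the bias and variance, and finish with the lower bound.

*Proof of Proposition 1.* We use the Laguerre polynomials

$$\mathsf L_k^{(a)}(z)=\sum_{i=0}^k\binom{k+a}{k-i}\frac{(-z)^i}{i!}.$$

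They are orthogonal for the weight $z^ae^{-z}$ on $(0,\infty)$, have squared norms $(k+a)!/k!$, and satisfy $\mathsf L_k^{(a+1)}=\sum_{i\le k}\mathsf L_i^{(a)}$ [16, Section 5.1]. Put

$$R:=\mathsf L_L^{(3)}=\sum_{i\le L}\mathsf L_i^{(2)}=\sum_{i\le L}(L-i+1)\mathsf L_i^{(1)},\qquad zR(z)^2=:\sum_{i=1}^{2L+1}a_iz^i .$$

Orthogonality gives

$$\sum_ia_i\,i!=\sum_{i\le L}(L-i+1)^2(i+1)\sim\frac{L^4}{12},\qquad \sum_ia_i\,(i+1)!=\sum_{i\le L}(i+1)(i+2)\sim\frac{L^3}3 .$$

For $i,j\le L$ we have $(i+j+1)!/(i!\,j!)\le(2L+1)2^{i+j}$. Hence

$$\sum_i|a_i|\,i!\le(2L+1)\Big(\sum_{i\le L}\binom{L+3}{i+3}2^i\Big)^2\le12(2L+1)9^L .$$

Let $w_i:=B^i/\binom{B-1}i$, which equals $i!\,(1+O(L^2/B))$ for $i\le J$. Since $B\ge10^L$,

$$A_0:=\sum_ia_iw_i\sim L^4/12,\qquad A_1:=\sum_ia_iw_{i+1}\sim L^3/3 .$$

Define $g_{i+1}:=a_iw_i/A_0$. These weights sum to one, and $\sum_j|g_j|\le9^L$ for large $L$.

With $z:=Bv/(1-v)$ we have $w_ib_{i+1}(v)=B(1-v)^{B-1}z^i$. Therefore

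$$\phi(v)=B(1-v)^{B-1}zR(z)^2/A_0\ge0,\qquad \int_0^1z\,\phi(v)\,dv=A_1/A_0\sim4/L .$$

The bound on $\mu$ follows from $v\le z/B$. ∎

In the proofs of Theorems 1 and 2, $C$ denotes constants depending only on $\gamma$. Both versions of the estimator have $\ell/\tau\ge n^\alpha$, so in particular $D\le\ell$.

Let $\bar d(\ell)$ be the total variation distance from stationarity after $\ell$ steps, averaged over a stationary initial state. Replacing the blocks one at a time shows that their joint law differs from that of independent stationary blocks by at most

$$2B\,\bar d(\ell)\le2B\,2^{-\lfloor\ell/\tau\rfloor} \tag{11}$$

in total variation. Both estimators are bounded by $\Gamma9^L\le n$, so this changes their risks by less than $1/n$. We therefore assume from now on that the blocks are independent.

This is the only use of mixing. For a reversible first order chain with relaxation time $\tau$, the spectral bound $\bar d(\ell)\le\sqrt q\,e^{-\ell/\tau}$ serves equally well.

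Let $\mathcal Q$ consist of one query block, with its flags and centers, together with $s$ and $t$. Define

$$x(r):=\mathbb P(\sigma_1>r\mid\mathcal Q).$$

This function is continuous and nonincreasing. It depends on $\mathcal Q$ only through $s$, $y$ and the past of $t$. For an integer $k\ge0$, $x(k)$ is the probability that a reference block has an eligible time with match length at least $k$.

Consider the following *ideal experiment*. Draw $V\sim\phi$ independently of $\mathcal Q$ and solve $x(r)=V$. The solution is almost surely unique and not an integer. Draw one reference block, with its flags and $\xi$, conditionally on its score exceeding $r$. Perform step 5 with this threshold and block, and call the result $Z^*$. Let $G$ be the event that a partner is found and has context $c(t)$. By Markov's inequality,

$$\mathbb P(r<k\mid\mathcal Q)\le\mu/x(k). \tag{12}$$

**Lemma 1.** *For either estimator, the absolute bias is at most*

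$$\delta+\int_{\delta/q}^1\mathbb P(G^c\mid s)\,\frac{ds}s .$$

*Proof.* Given $\mathcal Q$, the variables $x(\sigma_i)$ are independent and uniform, so $x(\sigma_{(j)})$ has density $b_j$. Given also $\sigma_{(j)}=r$, the block selected in step 5(b) has the law of a block conditioned on its score exceeding $r$. That law does not depend on $j$. Thus

$$\sum_jg_j\,\mathbb E[Z_j\mid\mathcal Q]=\mathbb E[Z^*\mid\mathcal Q].$$

Write $p:=p(y\mid c(t))$ and $\rho:=\rho(p,s)$. We claim that

$$\mathbb E[(Z^*-\rho)1_G\mid s]=0. \tag{13}$$

Reveal $s$, $t$, $V$, the center indicators and the query block through $W_t$. These determine $r$ and $\rho$. Then reveal the later letters and flags in order.

Before the letter and flag at $t'$ are seen, we know whether the search is still running, whether $t'$ meets the center and match conditions, and whether $c(t')=c(t)$. When all these hold, the search stops at $t'$ with letter $y$ with probability $p$, and with another letter with probability $s(1-p)$. The contribution of $t'$ to (13) is therefore zero.

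Given $\mathcal Q$, $r$ and $\xi$, the same argument applies to an unconditioned reference block. Finding a partner in it implies that its score exceeds $r$. Conditioning on that event only divides each contribution by $x(r)$. This proves (13), and hence

$$|\mathbb E[Z^*-\rho\mid s]|\le\mathbb P(G^c\mid s).$$

The estimator has mean $\int_{\delta/q}^1\mathbb E[Z^*\mid s]\,ds/s$, while (3) gives $H'=\int_0^1\mathbb E\rho(p,s)\,ds/s$. The range $s<\delta/q$ contributes at most $(\delta/q)\,\mathbb E(1/p)\le\delta$ to the latter. ∎

Let $N_c$ be the number of times in a block with context $c$. Let $h_{cy}$ be the probability that a block has a time with context $c$ and letter $y$. For fixed $s$, the probability that it has a flagged time with context $c$ is

$$f_c:=\mathbb E[1-(1-s)^{N_c}].$$

For $\tilde H$, (5) gives

$$x(|c(t)|)\ge\max(f_{c(t)},h_{c(t)y}). \tag{14}$$

For $\tilde H_0$ the same lower bound holds for $x(0)$.

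**Lemma 2.** *For $\tilde H$,*

$$\mathbb P(G^c\mid s)\le\min\Big\{\epsilon_s\nu_s+\frac{3S\mu}{\epsilon_s\ell},\ \ \frac\mu\ell(S\nu_s+2K)\Big\}.$$

*For $\tilde H_0$, we have $\mathbb P(G^c\mid s)\le S\nu_s\mu/\ell$.*

*Proof.* Fix $s$ and consider $\tilde H$. If $r>|c(t)|$, a partner exists and has match length at least $|c(t)|$. So $G^c$ requires $r<|c(t)|$.

Call a time *early* if no center at or before it has its context, and *late* otherwise. Since $\epsilon_s\le s$, the number $E_c$ of early times with context $c$ satisfies

$$\mathbb EE_c=\mathbb E\sum_{i=1}^{N_c}(1-\epsilon_s)^i\le f_c/\epsilon_s. \tag{15}$$

By (5), a late time has the same context as its center. Call the late times attached to one center a *group*.

A late time $t$ is *pending* at a later position if no intervening member of its group is flagged or shows the letter $W_t$. The pending members of a group have distinct letters. Moreover, the $i$th most recent member can be pending only if the $i-1$ after it are unflagged. Given all letters and centers, the expected number pending in a group at any position is therefore at most $\min(q,1/s)=\nu_s$.

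We split $G^c$ into three cases.

*The time $t$ is early.* By (12), (14) and (15), this case has probability at most

$$\frac1\ell\sum_c\mathbb EE_c\,\frac\mu{f_c}\le\frac{S\mu}{\epsilon_s\ell}.$$

*The time $t$ is late and still pending after the block ends.* There are $\epsilon_s\ell$ groups on average, so this case has probability at most $\epsilon_s\nu_s$.

*The time $t$ is late and a later member of its group is eligible.* Since $r<|c(t)|$, that member meets the conditions of step 5(a). For $G$ to fail, the search must stop before it, at a time $t'$ with the same center and a different context. Then $t'$ is early, $t$ is pending at $t'$, the time $t'$ is flagged or shows $W_t$, and $r<M(t,t')$.

By (5), $M(t,t')<|c(t')|$. Every time with context $c(t')$ therefore matches $t$ to length at least $M(t,t')$. It follows that $x(M(t,t'))\ge f_{c(t')}$. By (12), the condition on $r$ has conditional probability at most $\mu/f_{c(t')}$.

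Now fix an early $t'$ and count the possible $t$, all of which lie in one group. At most one pending member shows the letter $W_{t'}$. The others count only if $t'$ is flagged, which is independent of which members are pending. Given the letters and centers, the expected count is at most $1+s\nu_s\le2$. By (15), the third case has probability at most $2S\mu/(\epsilon_s\ell)$. This proves the first bound.

For the second, let $\pi_c:=\mathbb P(c(0)=c)$ and let $\kappa_c$ be the term of $K$ belonging to $c$. For stationary events $A_j$, the second moment inequality gives

$$\frac{\mathbb P(A_0)}{\mathbb P(A_1\cup\dots\cup A_\ell)}\le\frac1\ell\Big(1+2\sum_{j=1}^\ell\mathbb P(A_j\mid A_0)\Big).$$

Apply this to flagged visits to $c$. Then apply it to visits to $c$ with letter $y$, for which $\mathbb P(A_j\mid A_0)=p(y\mid c)\,\mathbb P(c(j)=c\mid A_0)$. We obtain

$$\frac{\pi_c}{f_c}\le\frac{1/s+2\kappa_c}\ell,\qquad\sum_y\frac{\pi_c\,p(y\mid c)}{h_{cy}}\le\frac{q+2\kappa_c}\ell .$$

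Together with (12) and (14), these bound $\mathbb P(r<|c(t)|\mid s)$ as claimed.

Finally consider $\tilde H_0$. Call a time *unmatched* if step 5(a) would find no partner for it. A block has at most one unmatched time with a given context and letter. Counting backward from the last visit as above, we get

$$\mathbb E\#\{\text{unmatched with }(c,y)\}\le h_{cy},\qquad\mathbb E\#\{\text{unmatched with }c\}\le f_c/s. \tag{16}$$

The event $G^c$ requires that $t$ be unmatched and $r<0$. Combining (12), (14) and (16) gives the last claim. ∎

**Lemma 3.** *For either estimator and every $j$, we have $\operatorname{Var}\bar Z_j\le Cn^{-2\alpha}\log^4n$.*

*Proof.* Let $\mathcal R$ denote the letters of all reference blocks. Given $\mathcal R$, the queries are independent and identically distributed. Thus

$$\operatorname{Var}\bar Z_j\le1/B+\operatorname{Var}F,\qquad F:=\mathbb E[Z_j\mid\mathcal R].$$

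For $\tilde H$, let $I_i$ be the conditional probability, given $\mathcal R$, that block $i$ has one of the top $J$ scores. For $\tilde H_0$, require in addition that $t$ be unmatched. Replacing block $i$ can change $Z_j$ only if the corresponding event occurs before or after the replacement. Since $\sum_iI_i\le J$, the Efron-Stein inequality gives

$$\operatorname{Var}F\le2\sum_i\mathbb EI_i^2\le2J\,\mathbb E\max_iI_i. \tag{17}$$

Put $\theta:=(\log n)^2/B$. If block $i$ is in the top $J$, then $x(\sigma_i)\le\theta$ or $x(\sigma_{(J)})>\theta$. The second event does not depend on $i$ and has probability

$$\mathbb P(\mathrm{Bin}(B,\theta)<J)\le e^{-(\log n)^2/8}.$$

We bound the first event for arbitrary fixed letters in block $i$ and fixed $s$. The uniform tie breaker gives

$$x(k+\xi_i)\ge(1-\xi_i)\,x(k)\qquad(k=-1,0,\ldots,\ell). \tag{18}$$

As $x(-1)=1$, the case with no eligible time contributes at most $\theta$. Otherwise we take a union bound over the time $t'$ that attains the score.

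For $\tilde H$, let $u_k$ be the stationary probability that a past matches that of $t'$ to length at least $k$. Let $u_k'$ be the probability that, in addition, the next letter is $W_{t'}$. Set $u_{\ell+1}=u_{\ell+1}'=0$.

When $M(t,t')=k$ we have $x(k)\ge su_k$, and also $x(k)\ge u_k'$ if $y=W_{t'}$. By (18), the two ways for $t'$ to be eligible contribute at most

$$\sum_ks(u_k-u_{k+1})\min\Big(1,\frac\theta{su_k}\Big)+\sum_k(u_k'-u_{k+1}')\min\Big(1,\frac\theta{u_k'}\Big).$$

Each sum is at most $\int_0^1\min(1,\theta/z)\,dz=\theta\log(e/\theta)$. Hence $\mathbb E\max_iI_i\le C\ell\theta\log n$. The claim follows from (17) and $\ell/B\le Cn^{-2\alpha}$.

For $\tilde H_0$, (14), (16) and (18) show that a time $t'$ with context $c$ and letter $y'$ contributes at most

$$s\cdot\frac{f_c}{s\ell}\cdot\frac\theta{f_c}+\frac{h_{cy'}}\ell\cdot\frac\theta{h_{cy'}}=\frac{2\theta}\ell .$$

So $\mathbb E\max_iI_i\le C\theta$, and for this estimator $1/B\le Cn^{-2\alpha}$. ∎

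*Proof of Theorems 1 and 2.* We have $\Gamma\le3\log n$ and $9^L\le n^{0.44\alpha}$. By (4) and Lemma 3, each estimator has standard deviation at most $Cn^{-\alpha/2}$.

Also by (4), $\mu/\ell\le C/(n\log n)$. The first bound of Lemma 2 is thus at most $(\delta+C\eta/\delta)\sqrt{\nu_s/q}$. Moreover,

$$\int_{\delta/q}^1\frac{\nu_s}q\,\frac{ds}s\le\int_{\delta/q}^1\sqrt{\frac{\nu_s}q}\,\frac{ds}s\le\log\frac1\delta+2 .$$

Inserting the three bounds of Lemma 2 into Lemma 1 gives (7), (8) and (9). ∎

The lower bound uses the moment matching method of [21] and, as in [6], simulates a trajectory from Poisson counts. The additional task is to place the hard distributions in a small context tree in which they are used frequently.

**Lemma 4.** *Let $N\ge1$ be an integer and $\zeta>0$. There are random variables $\Theta_0,\Theta_1$ in $[0,\max(2,5\zeta N^2)]$, each with mean one, such that*

$$\mathbb E\Theta_0\log\Theta_0-\mathbb E\Theta_1\log\Theta_1\ge\tfrac1{11}\log(1+\zeta).$$

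*For $\lambda=1/(20e\zeta N)$, the mixed Poisson laws with means $\lambda\Theta_0$ and $\lambda\Theta_1$ are within $2^{-N}$ in total variation.*

*Proof.* Put $T:=\max(e,\zeta)$ and $a:=\zeta/T\le1$. Suppose a polynomial $P$ of degree at most $N$ were within $\frac14\log T$ of $\log x$ on $[1,5TN^2]$. Then

$$f(x):=1-\frac{P(Tx)-P(x)}{\log T}$$

would satisfy $f(0)=1$ and $|f|\le1/2$ on $[1,5N^2]$. Let $\|f\|\ge1$ be its maximum modulus on $[0,5N^2]$. Markov's polynomial inequality gives $|f'|\le\frac25\|f\|$ there. So $\|f\|\le\frac12+\frac25\|f\|$, a contradiction.

By the Hahn-Banach and Riesz theorems, there are therefore variables $X_0,X_1$ on $[1,5TN^2]$ with the same first $N$ moments and

$$\mathbb E\log X_0-\mathbb E\log X_1\ge\tfrac12\log T.$$

Let $Y_i$ put mass $x^{-1}\mathbb P(X_i\in dx)$ at $ax$ and its remaining mass at zero. Then $\mathbb EY_i^j=a^j\mathbb EX_i^{j-1}$ for $j\ge1$, and $\mathbb EY_i\log Y_i=a\log a+a\,\mathbb E\log X_i$.

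Let $\Theta_i$ equal $Y_i$ or $2-a$, each with probability $1/2$. It has mean one, and the required difference is at least $\frac a4\log T\ge\frac1{11}\log(1+\zeta)$.

Finally, $\lambda Y_i\le N/(4e)$. Expand the exponential in the Poisson probabilities and cancel the equal moments. The total variation distance is then at most

$$\sum_{j>N}\frac{(N/(2e))^j}{j!}\le\sum_{j>N}2^{-j}=2^{-N}.\qquad∎$$

*Proof of Theorem 3.* Write $\Lambda:=\log m$. Implied constants are absolute, and $m$ is large. Set

$$k+1:=\Big\lfloor\frac{\log(m/10)}{\log(q^2\Lambda^{20})}\Big\rfloor .$$

Since $q^7\le m$, we have $2\le k\le\Lambda$. Let $Q$ be the largest multiple of $q^2$ with $Q^{k+1}\le m/10$, and define $d$ by $q^{d-1}<Q\le q^d$. Then

$$q^2\lfloor\Lambda^{20}\rfloor\le Q\le(q^2\Lambda^{20})^2,\qquad Q^{k+1}\ge m/20,\qquad d\asymp\omega,\qquad kd=O(\Lambda).$$

Choose a set $\mathcal Z\subset\mathcal A^d$ of $Q$ *data words* by leaving the first and last letters free and restricting the middle to $Q/q^2$ values. These words have at most $Q/q+2q^{d-2}\le3Q/q$ distinct proper prefixes. The same bound holds for their proper suffixes.

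*The process.* Name two of the letters $0$ and $1$, and encode $z\in\mathcal Z$ by the codeword $0z01^{d+1}$. After each codeword, a *pause* begins with probability $1/k$, and otherwise another codeword follows. A pause is a run of ones whose length is geometric on $\{1,2,\ldots\}$ with mean $kd$. The codewords between two pauses form a *burst*.

The first $k$ data words of a burst are independent and uniform. Each later one is drawn from a distribution $P_w$ on $\mathcal Z$, where the *row* $w\in\mathcal Z^k$ lists the previous $k$ data words. We take the stationary version of this process. Its timing, meaning the positions of pauses and codewords, has a law that does not depend on the table $(P_w)$.

*The tree.* A run of $d+1$ ones cannot occur in a data word, and a past ends in $1^{d+2}$ exactly during a pause. Thus every possible past ends in one of the following strings, each of which determines the law of the next letter. In the list, $z'$ is a proper, possibly empty, prefix of a data word.

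- $1^{d+2}$.
- $1^{d+1}0z$ followed by a prefix of $01^{d+1}$, where $z\in\mathcal Z$.
- $1^{d+2}$, then fewer than $k$ codewords, then $0z'$.
- $z01^{d+1}$, then $k-1$ codewords, then $0z'$, where $z\in\mathcal Z$.

Take the complete $q$-ary tree whose internal nodes are the proper suffixes of these strings. Its leaves form a context tree for every table, and its depth is $O(kd)$.

At most $(3Q/q)^2Q^{k-1}$ internal nodes arise from strings of the last kind and reach into the initial $z$. The other internal nodes number

$$O\big(kd\,(Qd+Q^k/q)\big)=o(Q^{k+1}/q^2).$$

The tree therefore has at most $10Q^{k+1}/q\le S$ leaves.

From any state, the process is in a pause after $(k+1)(2d+3)$ steps with probability bounded below by an absolute constant. Two copies that are both pausing can be coupled to agree thereafter. So the mixing time is $O(kd)$, and the process belongs to $\mathcal P(S,q,\tau)$.

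Data words drawn from the table occur at rate

$$\varrho=\frac{(1-1/k)^k}{3d+3}\asymp\frac1\omega$$

per letter. Consequently

$$H'=H_*+\varrho\sum_w\pi(w)H(P_w), \tag{19}$$

where $H_*$ does not depend on the table, $H(P_w)$ is the entropy of row $w$, and $\pi$ is the long run distribution of the row used.

*The priors.* Apply Lemma 4 with

$$N:=\lceil3\Lambda\rceil,\qquad\lambda:=\frac{8n}{dQ^{k+1}},\qquad\zeta:=\frac1{20e\lambda N}\asymp\omega\eta .$$

The variables $\Theta_i$ are then bounded by $\Lambda^4$. Under hypothesis $i\in\{0,1\}$, take independent copies $\Theta_{wz}$ of $\Theta_i$, and let $P_w(z)$ be proportional to $\Theta_{wz}$.

Consider the averages of $\Theta_{wz}$ and of $\Theta_{wz}\log\Theta_{wz}$ over $z$, and the averages of $\Theta_{wz}$ over the oldest coordinate $w_1$ of $w$. Each has $Q\ge\Lambda^{20}$ terms of range at most $\Lambda^5$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all of them are within $\Lambda^{-4}$ of their means. On that event, uniformly in the indices,

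$$H(P_w)=\log Q-\mathbb E\Theta_i\log\Theta_i+O(\Lambda^{-3}),\qquad\sum_{w_1}P_w(z)\le1+3\Lambda^{-4}. \tag{20}$$

Since $\eta\ge1/\Lambda$, (19) and (20) show that the entropy rates under the two hypotheses are separated by at least a constant multiple of $\omega^{-1}\log(1+\omega\eta)$. Call this separation $\Delta$.

*The simulation.* Suppose we observe conditionally independent Poisson counts with means $\lambda\Theta_{wz}$. By Lemma 4, their laws under the two hypotheses differ by at most $m2^{-N}=o(1)$ in total variation.

For each row, list the data words with these multiplicities in random order. Given the weights, the list is an i.i.d. sequence from $P_w$ cut at an independent Poisson length. Use the lists to generate $2n$ letters of the process, starting in a pause, and keep the last $n$.

Fix weights in the event above and put $u:=2n/(dQ^k)\ge\Lambda^{16}$. Each list has mean length at least $3u$. With probability $1-o(1)$, all lists therefore have length at least $2u$.

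To bound the demand, imagine the lists to be infinite. At most $n/d$ codewords are generated, and with probability $1-o(1)$ no burst has more than $\Lambda^3$ of them. Condition on such a timing. Row $w$ is uniform at the first use of the table in a burst. By (20), any one draw from the table thus uses a given row with probability at most

$$(1+3\Lambda^{-4})^{\Lambda^3}Q^{-k}\le2Q^{-k}.$$

Bursts are independent. The number of uses of a row is therefore a sum of independent terms in $[0,\Lambda^3]$ with total mean at most $u$. By the Chernoff bound, it exceeds $2u$ with probability at most $e^{-u/(3\Lambda^3)}$. So with probability $1-o(1)$ no list runs out. Since $n$ is much larger than the mixing time, the retained letters are within $o(1)$ of a stationary record in total variation.

An estimator with worst case mean absolute error at most $\Delta/10$ could now be thresholded at the middle of the gap. It would distinguish the two hypotheses from the Poisson counts with each error probability at most $1/5+o(1)$. This is impossible, and (10) follows. ∎
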